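\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\vv}{\boldsymbol{v}}

\begin{document}

\title{Necessary and Sufficient Stability Certificates for DC Microgrids with Stiff Sources Operating in a Voltage Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small-signal stability of a DC microgrid can be certified without knowing its topology if, at each frequency, one rotation brings all component admittances into the right half plane. This test is only sufficient. We replace it with an exact test for the family of all networks whose operating voltages lie in a prescribed band. The networks consist of ideal sources with a common voltage, RL lines with time constants in an open interval, and loads of any size that are stable on a stiff supply and meet a high-frequency condition. The new test lets the rotation depend on the local voltage and adds a multiplier for the power flow equations. When it fails, some finite network in the family has an undamped eigenmode. For a first-order model of regulated loads, the test gives the exact bandwidth limit in closed form. A second example shows that the voltage dependence of the rotation cannot be dropped.
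\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{DC} microgrid that its users may extend or rewire cannot be analyzed one configuration at a time. Its regulated loads have negative incremental resistance within their control bandwidth, and they can oscillate against the line inductances. The designer usually knows the permitted loads, the cables and the voltage tolerance, and must decide stability from these data alone.

Chevalier, Ibanez, Cavanagh, Turitsyn, Daniel and Vorobev \cite{source} gave a test that does not use the topology. They scale the controller gains by $\alpha\in[0,1]$, starting from a stable system. They prove stability whenever some phase $\phi(\omega,\alpha)$ satisfies
\begin{equation}\label{eq:old}
\re\{e^{j\phi(\omega,\alpha)}Y_k(j\omega,\alpha)\}>0
\end{equation}
for all component admittances $Y_k$, all $\omega$ and all $\alpha$. In their design procedure, the same phase must serve at every operating voltage. Constant power loads violate \eqref{eq:old} at $\omega=0$, so nonsingularity of the assembled network at that frequency is assumed. The paper also suggests, without proof, that a failed test points to an unstable configuration. We will see that this is not so once a voltage band is imposed.

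Several other sufficient conditions are available for DC grids. The rotated dissipation behind \eqref{eq:old} appears in \cite{cvt}, where each load is balanced against a path of a known network. Topology independent conditions for ideal constant power loads are given in \cite{belk}, and local conditions beyond passivity in \cite{laib}. The recent criterion of \cite{sun} combines passivity indices with the admittance matrix of a given resistive network.

For converter-dominated AC grids, the method of \cite{source} has been extended to matrix multipliers \cite{vorobev}, and the sweep over $\alpha$ has been removed \cite{gorbunov}. The sufficient conditions of \cite{leng,wang} account for the operating point. An exact criterion for a given lossless network appears in \cite{bacic}. Scalable tests for heterogeneous networks \cite{jk,pm} and converse multiplier theorems for feedback loops \cite{ringh} are also known. To our knowledge, none of these works characterizes the sets of dynamic loads that are stable on all topologies and at all power flows within a voltage band. The difficulty is that the line conductances determine both the dynamic coupling and the voltages at which the loads are linearized.

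We solve this problem for ideal sources with a common voltage, RL lines whose time constants fill an open interval, and loads of arbitrary size. The contributions are the following.
\begin{enumerate}
\item We introduce a certificate whose phase depends on the voltage. It exists at a nonreal point of the closed right half plane exactly when no network in the band has an eigenmode there (Theorem~\ref{thm:point}).
\item For loads that satisfy Assumptions~\ref{as:reg} and~\ref{as:hf}, we obtain a necessary and sufficient condition for the stability of all such networks (Theorem~\ref{thm:main}). It involves no homotopy parameter, and it treats zero frequency by a test on each load.
\item We compute the exact bandwidth limit for first-order regulated loads. In a $5\%$ band it is at least ten times what \eqref{eq:old} allows. We also show that neither a voltage independent phase nor a test of one bus behind one line is exact.
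\end{enumerate}

Section~\ref{sec:back} sets up the model, and Section~\ref{sec:cert} proves the two theorems. Section~\ref{sec:ex} contains the examples. Section~\ref{sec:disc} discusses use and limitations, and Section~\ref{sec:con} concludes.

\section{Technical Background}\label{sec:back}
This section describes the components and the family of networks built from them.

\subsection{Network Model}
All sources are ideal and hold the voltage $V_0$, so we merge them into node $0$. A bus at voltage $V$ has the \emph{drop} $x=V_0-V$. The largest permitted drop is $\Delta\in(0,V_0)$.

A line has admittance $g\,\ell_\tau(s)$, where the conductance $g>0$ is arbitrary and
\[
\ell_\tau(s)=\frac1{1+\tau s},\qquad \tau\in\mathcal T=(\tau_-,\tau_+).
\]
Here $0\le\tau_-<\tau_+<\infty$, and the interval may be arbitrarily short. A line is a \emph{feeder} if it ends at node $0$, and a \emph{tie} otherwise.

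Loads belong to a nonempty set $\mathcal K$ of types and come in every size. A load of type $k$ that draws the steady-state current $I>0$ at drop $x$ has small-signal admittance $I\,h_k(s,x)$. Thus $h_k$ is an admittance per ampere, with any input filter included.

\begin{definition}
An \textbf{admissible network} is a finite connected graph of lines on the nodes $0,1,\dots,n$, with finitely many loads at each bus $i\ge1$, and with drops $x_0=0$ and $x_i\in(0,\Delta]$ that satisfy the power flow equations
\begin{equation}\label{eq:pf}
\sum_{\text{lines }\{i,i'\}}g\,(x_i-x_{i'})-\sum_{\text{loads at }i}I=0,\qquad i\ge1.
\end{equation}
Parallel lines and unloaded buses are allowed.
\end{definition}

Excluding $x_i=0$ loses nothing. By \eqref{eq:pf}, such a bus would have no load and all its neighbors would have zero drop. It would therefore lie in a passive RL circuit that meets the rest of the network only at node $0$.

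With $v_0=0$, the $n\times n$ admittance matrix is defined by
\begin{multline}\label{eq:Y}
(\Y(s)\vv)_i=\sum_{\text{lines }\{i,i'\}}g\,\ell_\tau(s)(v_i-v_{i'})\\
+\sum_{\text{loads at }i}I\,h_k(s,x_i)\,v_i .
\end{multline}
Note that $\Y=\Y^\top$. As in \cite{source}, $s$ is an \emph{eigenmode} if $\det\Y(s)=0$. A network is \emph{stable} if it has no eigenmode with $\re s\ge0$.

\begin{problem}\label{prob}
Given $\Delta$, $\mathcal T$ and the functions $h_k$, decide from conditions on individual components whether every admissible network is stable.
\end{problem}

\subsection{Load Model}
The first assumption says that each load is stable on a stiff supply anywhere in the band.

\begin{assumption}\label{as:reg}
Each $h_k$ is continuous on $\{\re s\ge0\}\times[0,\Delta]$, is analytic in $s$ for $\re s>0$, and satisfies $h_k(\bar s,x)=\overline{h_k(s,x)}$.
\end{assumption}

The second keeps unstable eigenmodes away from infinity.

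\begin{assumption}\label{as:hf}
There is $\Omega>0$ such that, for each $s$ with $\re s\ge0$ and $|s|\ge\Omega$, some $B_0\in\mathbb C$ and $c>0$ satisfy
\begin{equation}\label{eq:const}
\re\{B_0\ell_\tau(s)\}\ge c,\qquad x\re\{B_0h_k(s,x)\}>-c
\end{equation}
for all $\tau\in\mathcal T$, $k\in\mathcal K$ and $x\in(0,\Delta]$.
\end{assumption}

This holds with $B_0=1$ if $\re h_k\ge0$ for $|s|\ge\Omega$. Appendix~\ref{app:hf} verifies it for loads dominated at high frequency by an input capacitor, such as the buck converter of \cite{source}.

\section{Exact Decentralized Stability Certificates}\label{sec:cert}
The proof of \eqref{eq:old} multiplies row $i$ of $\Y\vv=0$ by $e^{j\phi}\bar v_i$ and sums over the buses. We let this multiplier depend on $x_i$. We also multiply the power flow equation at bus $i$ by $-A(x_i)|v_i|^2$ and include it in the sum. The result still splits into one term per component.

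\subsection{Voltage Dependent Multipliers}
Fix $s$ with $\re s\ge0$. For a real function $A$ and a complex function $B$ of the drop, and for $a,b\in\mathbb C$, put
\begin{align*}
m_\tau(x,y)&=\re\{B(x)\ell_\tau\}-(x-y)A(x),\\
q_\tau(x,y;a,b)&=\re\{\ell_\tau\,(B(x)\bar a-B(y)\bar b)(a-b)\}\\
&\quad-(x-y)\big(A(x)|a|^2-A(y)|b|^2\big).
\end{align*}

\begin{definition}
A \textbf{certificate at $s$} is a pair of functions $A:(0,\Delta]\to\mathbb R$ and $B:(0,\Delta]\to\mathbb C\setminus\{0\}$ such that
\begin{subequations}\label{eq:C}
\begin{align}
\re\{B(x)h_k(s,x)\}+A(x)&\ge0 &&\text{(loads)},\label{eq:C1}\\
m_\tau(x,0)&\ge0&&\text{(feeders)},\label{eq:C2}\\
q_\tau(x,y;a,b)&\ge0&&\text{(ties)}\label{eq:C3}
\end{align}
\end{subequations}
for all $k\in\mathcal K$, $\tau\in\mathcal T$, $x,y\in(0,\Delta]$ and $a,b\in\mathbb C$. A certificate \emph{on a subset} of $(0,\Delta]$ is defined by restricting $x$ and $y$ to that subset.
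\end{definition}

No regularity of $A$ or $B$ is required. Expanding $q_\tau$ gives
\begin{multline}\label{eq:expand}
q_\tau=m_\tau(x,y)|a|^2+m_\tau(y,x)|b|^2\\
-\re\big\{\big(B(x)\ell_\tau+\overline{B(y)\ell_\tau}\big)\bar ab\big\}.
\end{multline}
Hence \eqref{eq:C3} says that $m_\tau(x,y)\ge0$ and
\begin{equation}\label{eq:soc}
4\,m_\tau(x,y)\,m_\tau(y,x)\ge\big|B(x)\ell_\tau+\overline{B(y)\ell_\tau}\big|^2
\end{equation}
for all $x,y$. The next lemma shows that $B$ can be taken to be a pure rotation.

\begin{lemma}\label{lem:norm}
If $(A,B)$ is a certificate on a set, then so is $(A/|B|,B/|B|)$.
\end{lemma}
\begin{proof}
The signs in \eqref{eq:C1} and the signs of all $m_\tau$ are unchanged. Write $B=|B|e^{j\phi}$ and $\rho=|B(x)|/|B(y)|$, and divide \eqref{eq:soc} by $|B(x)||B(y)|$. The left side becomes that of the new pair. The right side becomes
\[
|\ell_\tau|^2(\rho+\rho^{-1})+2\re\{\ell_\tau^2e^{j(\phi(x)+\phi(y))}\}.
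\]
This is at least its value at $\rho=1$, which is the right side for the new pair.
\end{proof}

\subsection{Excluding Eigenmodes}
\begin{lemma}\label{lem:suff}
Let $(A,B)$ be a certificate at $s$ with $m_\tau(x,y)>0$ for all $\tau\in\mathcal T$ and $x,y\in(0,\Delta]$. Suppose that \eqref{eq:C1} is always strict or that \eqref{eq:C2} is always strict. Then no admissible network has the eigenmode $s$.
\end{lemma}
\begin{proof}
For every admissible network and every $\vv\in\mathbb C^n$,
\begin{align}
\re\sum_iB(x_i)\bar v_i&(\Y\vv)_i=\sum_{\text{ties}}g\,q_\tau(x_i,x_{i'};v_i,v_{i'})\nonumber\\
&+\sum_{\text{feeders}}g\,m_\tau(x_i,0)|v_i|^2\label{eq:id}\\
&+\sum_{\text{loads}}I\big(\re\{B(x_i)h_k\}+A(x_i)\big)|v_i|^2.\nonumber
\end{align}
Indeed, the terms containing $B$ agree by \eqref{eq:Y}. The coefficient of $-A(x_i)|v_i|^2$ on the right is the left side of \eqref{eq:pf}, which is zero.

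If $\Y\vv=0$, every term on the right vanishes. Consider a connected component of the graph with node $0$ removed. It has a feeder, and summing \eqref{eq:pf} over it shows that it has a load. Either strictness hypothesis thus gives a bus of the component at which $\vv$ vanishes. If $v_{i'}=0$ and a tie joins $i'$ to $i$, then $m_\tau(x_i,x_{i'})|v_i|^2=0$ by \eqref{eq:expand}, so $v_i=0$. Hence $\vv=0$.
\end{proof}

Off the real axis, strictness is automatic because $\mathcal T$ is open.

\begin{lemma}\label{lem:strict}
If $s\notin\mathbb R$, every certificate at $s$ satisfies $m_\tau(x,y)>0$ for all $\tau\in\mathcal T$, $x\in(0,\Delta]$ and $y\in[0,\Delta]$.
\end{lemma}
\begin{proof}
Let $f(\tau)=\re\{B(x)\ell_\tau\}$. On $\mathcal T$, both $f(\tau)=m_\tau(x,x)$ and $m_\tau(x,y)$ are nonnegative, and they differ by a constant. If $m_{\tau_0}(x,y)=0$ for some $\tau_0\in\mathcal T$, then $\tau_0$ is a local minimizer of $f$.

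Since $s\notin\mathbb R$, the map $\tau\mapsto\ell_\tau$ is a homeomorphism of $\mathbb R\cup\{\infty\}$ onto a circle, with $\ell_\infty=0$. A nonzero real-linear function on a circle has only one local minimizer, and it is the strict global minimizer. Thus $f(\tau_0)<f(\infty)=0$, a contradiction.
\end{proof}

The simplest certificates have constant $B$. They come from the classical ground state transform used for Hardy inequalities on graphs (see, e.g., \cite{kpp}), with the drop as the positive supersolution. Related M-matrix arguments for the static power flow problem appear in \cite{jeeninga}.

\begin{lemma}\label{lem:const}
If \eqref{eq:const} holds at $s$, then no admissible network has the eigenmode $s$. If it holds with $\ge$ in place of $>$, then $B=B_0$, $A=c/x$ is still a certificate at $s$.
\end{lemma}
\begin{proof}
Take this pair and let $c_\tau=\re\{B_0\ell_\tau\}\ge c$. Then
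\begin{align*}
m_\tau(x,y)&=c_\tau-c+c\,y/x,\\
q_\tau&=(c_\tau-c)|a-b|^2+c\,xy\,|a/x-b/y|^2 .
\end{align*}
The second inequality of \eqref{eq:const} is the strict form of \eqref{eq:C1}. Both claims follow, the first by Lemma~\ref{lem:suff}.
\end{proof}

\subsection{Building a Network from a Failed Test}
We now prove the converse. The proof uses Takagi's factorization \cite[Sec.~4.4]{hj}: a complex symmetric matrix can be written as $S=U\Sigma U^\top$, where $U$ is unitary and $\Sigma$ is the diagonal matrix of singular values. In particular, each singular value $\sigma$ has a vector $r\ne0$ with $Sr=\sigma\bar r$.

Two ideas are borrowed from robust control. Step~5 below is the argument showing that the structured singular value of a reciprocal matrix equals its norm \cite{yk}. The use of many shifted copies in Step~3 is in the spirit of the lossless S-procedure \cite{mt}.

\begin{theorem}\label{thm:point}
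Let $\re s\ge0$ and $s\notin\mathbb R$. No admissible network has the eigenmode $s$ if and only if a certificate at $s$ exists.
\end{theorem}
\begin{proof}
A certificate excludes the eigenmode by Lemmas~\ref{lem:suff} and~\ref{lem:strict}. Suppose now that there is no certificate. Fix $k_0\in\mathcal K$ and distinct $\tau_1,\tau_2,\tau_3\in\mathcal T$.

\emph{Step 1: finitely many drops suffice.} If $|B(x)|=1$, then \eqref{eq:C1} and \eqref{eq:C2} force
\[
|A(x)|\le|h_{k_0}(s,x)|+|\ell_{\tau_1}|/x .
\]
The pairs of functions with $|B|\equiv1$ and this bound form a compact space in the product topology. Each inequality in \eqref{eq:C} defines a closed subset and involves at most two drops. By the finite intersection property and Lemma~\ref{lem:norm}, some finite nonempty set $\mathcal X\subset(0,\Delta]$ carries no certificate.

It follows that the only $(A,B)\in(\mathbb R\times\mathbb C)^{\mathcal X}$ satisfying \eqref{eq:C} on $\mathcal X$ is zero. Indeed, such a pair must have $B(x)=0$ for some $x$. Then \eqref{eq:C1} and \eqref{eq:C2} give $A(x)=0$, so $m_\tau(x,y)=0$. Now \eqref{eq:soc} gives $B(y)=0$ for every $y\in\mathcal X$, and hence also $A(y)=0$.

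\emph{Step 2: a balanced list of components.} Let $E=(\mathbb R\times\mathbb C)^{\mathcal X}$. Write $[p,\eta]_x$ for the element equal to $(p,\eta)$ at $x$ and zero elsewhere. Its pairing with $(A,B)$ is defined as $\re\{B(x)\eta\}-A(x)p$, and this extends to a nondegenerate real bilinear pairing. For $x,y\in\mathcal X$ and $z\in\mathbb C\setminus\{0\}$, consider the vectors
\begin{subequations}\label{eq:gen}
\begin{align}
\text{load: }&[-1,\;h_k(s,x)]_x,\label{eq:g1}\\
\text{feeder: }&[x,\;\ell_\tau]_x,\label{eq:g2}\\
\text{tie: }&[x-y,\;\ell_\tau(1-z)]_x\nonumber\\
&\quad+[\,|z|^2(y-x),\;\ell_\tau\bar z(z-1)]_y .\label{eq:g3}
\end{align}
\end{subequations}
Their pairings with $(A,B)$ are the left sides of \eqref{eq:C}, with $(a,b)=(1,z)$ in \eqref{eq:C3}. By homogeneity and continuity, these cases imply all of \eqref{eq:C3}. Step~1 therefore shows that no closed half-space bounded by a hyperplane through the origin contains all the vectors \eqref{eq:gen}. As $E$ has finite dimension, the convex cone they generate is all of $E$.

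The points $\ell_{\tau_1},\ell_{\tau_2},\ell_{\tau_3}$ are distinct and lie on a circle, so they span a nondegenerate triangle. Let $\hat\ell$ be its centroid. There is a finite list of vectors $f_\mu$ from \eqref{eq:gen}, with weights $\lambda_\mu>0$, such that
\begin{equation}\label{eq:bal}
\sum_\mu\lambda_\mu f_\mu+\sum_{x\in\mathcal X}[x,\hat\ell\,]_x=0 .
\end{equation}
Number the ties in the list by $e=1,\dots,M$. Tie $e$ has drops $x^e,y^e$, ratio $z_e$ and weight $\lambda_e$.

\emph{Step 3: replication.} For an integer $N\ge3$, take the buses
\[
(x,\nu)\in\mathcal X\times\{1,\dots,N\}^M .
\]
If $M=0$, there is a single index $\nu$. Put $w_\nu=\prod_ez_e^{\nu_e}$. Give bus $(x,\nu)$ the drop $x$ and the trial value $v_{(x,\nu)}=w_\nu$. Install the following components, keeping the types and time constants of the list.
\begin{itemize}
\item At $(x,\nu)$, place each listed load and feeder of drop $x$, with current or conductance $\lambda_\mu|w_\nu|^{-2}$.
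\item At $(x,\nu)$, place three \emph{tuning feeders} with time constants $\tau_1,\tau_2,\tau_3$, each of conductance $|w_\nu|^{-2}/3$.
\item If $\nu_e<N$, join $(x^e,\nu)$ to $(y^e,\nu+1_e)$ by a copy of tie $e$ with conductance $\lambda_e|w_\nu|^{-2}$. Here $1_e$ is the $e$th unit vector.
\end{itemize}
For a bus $i=(x,\nu)$, let $P_i$ be the left side of \eqref{eq:pf}, and define the residual
\[
R_i=\big(|w_\nu|^2P_i,\;\bar w_\nu(\Y\vv)_i\big)\in\mathbb R\times\mathbb C .
\]
A listed load or feeder contributes its term of \eqref{eq:bal} to $R_i$. The tuning feeders contribute $(x,\hat\ell)$. A copy of tie $e$ that starts at $i$ contributes
\[
\lambda_e\big(x^e-y^e,\;\ell_\tau(1-z_e)\big).
\]
A copy that ends at $i$ has conductance $\lambda_e|z_e|^2|w_\nu|^{-2}$ and the trial value $w_\nu/z_e$ at its other end. It contributes
\[
\lambda_e\big(|z_e|^2(y^e-x^e),\;\ell_\tau\bar z_e(z_e-1)\big).
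\]
These are the two parts of \eqref{eq:g3}. Hence \eqref{eq:bal} gives $R_i=0$ whenever $1<\nu_e<N$ for all $e$.

\emph{Step 4: repairing the power flow.} The remaining buses make up a fraction at most $2M/N$ of the total. At each of them, $R_i$ is a partial sum of the same finite set of terms, so it is bounded independently of $N$. If $P_i>0$, add a load of type $k_0$ with current $P_i$. If $P_i<0$, add a feeder with time constant $\tau_1$ and conductance $-P_i/x$.

Now \eqref{eq:pf} holds everywhere. Every bus has a feeder, so the network is connected and therefore admissible. The addition changes $\bar w_\nu(\Y\vv)_i$ by $|w_\nu|^2|P_i|$ times $h_{k_0}(s,x)$ or $\ell_{\tau_1}/x$. Thus $|w_\nu(\Y\vv)_i|\le C$ at these buses, with $C$ independent of $N$, while $(\Y\vv)_i=0$ at all others.

Let $D=\diag(|v_i|)$ and $S=D\Y D$. All entries of $D^{-1}\vv$ have modulus one, and $SD^{-1}\vv=D\Y\vv$. The smallest singular value of $S$ therefore satisfies
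\[
\sigma\le C\sqrt{2M/N}.
\]

\emph{Step 5: an exact eigenmode.} Choose $N$ so large that the closed disc of radius $\sigma$ about $\hat\ell$ lies in the interior of the triangle of Step~2. Since $S=S^\top$, there is $r\ne0$ with $Sr=\sigma\bar r$. Put $\delta_i=-\sigma\bar r_i/r_i$ if $r_i\ne0$, and $\delta_i=0$ otherwise. Then $(S+\diag(\delta_i))r=0$, so the matrix
\begin{equation}\label{eq:sing}
\Y+\diag(\delta_i|v_i|^{-2})
\end{equation}
is singular.

Write $\hat\ell+\delta_i=\sum_{t=1}^3\theta_{it}\ell_{\tau_t}$, with $\theta_{it}>0$ and $\sum_t\theta_{it}=1$. Reset the conductances of the tuning feeders at bus $i$ to $\theta_{it}|v_i|^{-2}$. Their sum is unchanged, so \eqref{eq:pf} still holds with the same drops and loads. The resulting network is admissible, and its admittance matrix at $s$ is \eqref{eq:sing}.
\end{proof}

\subsection{Zero Frequency and the Stability Theorem}
At $s=0$ all admittances are real, and $B=j$, $A=0$ is a certificate that carries no information. This frequency needs its own condition, which is \eqref{eq:zero} below. The following theorem solves Problem~\ref{prob}.

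\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:hf} hold. Every admissible network is stable \textbf{if and only if}
\begin{equation}\label{eq:zero}
x\,h_k(0,x)>-1\quad\forall k\in\mathcal K,\ \forall x\in(0,\Delta],
\end{equation}
and, for each $\omega>0$, some real functions $A(\omega,x)$ and $\phi(\omega,x)$ satisfy \eqref{eq:C} at $s=j\omega$ with $B=e^{j\phi}$.

If these conditions fail, some admissible network has an eigenmode on the imaginary axis.
\end{theorem}
\end{tcolorbox}
\begin{proof}
Suppose \eqref{eq:zero} fails. The real function $xh_k(0,x)$ is continuous and vanishes at $x=0$, so it equals $-1$ for some $k$ and some $x\in(0,\Delta]$. Take one bus with a unit feeder and a load of type $k$ drawing the current $x$. This network is admissible, and $\Y(0)=1+xh_k(0,x)=0$. If the second condition fails at $\omega$, then Lemma~\ref{lem:norm} and Theorem~\ref{thm:point} give an admissible network with the eigenmode $j\omega$.

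Conversely, let both conditions hold. Theorem~\ref{thm:point} and conjugate symmetry exclude the eigenmodes $\pm j\omega$, $\omega>0$, in all admissible networks. Lemma~\ref{lem:const} with $B_0=c=1$ excludes $s=0$. The same lemma and Assumption~\ref{as:hf} exclude all $s$ with $\re s\ge0$ and $|s|\ge\Omega$. Only the interior of $H=\{\re s\ge0,\ |s|\le\Omega\}$ remains.

Fix an admissible network, and let $\Y_{\rm line}$ be the line part of \eqref{eq:Y}. For $\alpha\in(0,1]$, replace each $x_i$ by $\alpha x_i$ and each $g$ by $g/\alpha$, and keep the load currents. The result is admissible. Its admittance matrix is $F_\alpha/\alpha$, where
\[
F_\alpha(s)=\Y_{\rm line}(s)+\alpha\diag\Big(\sum_{\text{loads at }i}I\,h_k(s,\alpha x_i)\Big).
\]
The matrix $F_0=\Y_{\rm line}$ is nonsingular on $H$, because $\re\ell_\tau>0$ there and every bus is connected to node $0$. Thus $\det F_\alpha(s)$ is continuous on $[0,1]\times H$, analytic inside $H$, and never zero on $\partial H$. By the argument principle, $\det F_1$ has as many zeros in $H$ as $\det F_0$, namely none.
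\end{proof}

\begin{remark}
With $A=0$ and $\phi$ independent of $x$, \eqref{eq:C} is the non-strict form of \eqref{eq:old} at the nominal gains. For a load that draws constant power in steady state, $h_k(0,x)=-1/(V_0-x)$, and \eqref{eq:zero} reads $\Delta<V_0/2$.
\end{remark}

\section{Stability of Specific Load Classes}\label{sec:ex}
We apply Theorem~\ref{thm:main} to a physical load model, and then use constructed examples to show that two simpler tests are not exact. We write $u_+=\max(u,0)$.

\subsection{Regulated Loads with Finite Bandwidth}
In the converter model of \cite{source}, neglect the filter dynamics and take the loop gain $\omega_k/s$. This gives
\begin{equation}\label{eq:first}
h_k(s,x)=\frac{\eta_k(s)}{V_0-x},\qquad \eta_k(s)=\frac{s-\omega_k}{s+\omega_k}.
\end{equation}

\begin{corollary}
Let the loads be given by \eqref{eq:first}, with bandwidths $\omega_k>0$ whose maximum is $\omega_*$. Every admissible network is stable if and only if
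\[
\Delta<V_0/2\quad\text{and}\quad \tau_+\omega_*\Delta\le V_0 .
\]
\end{corollary}
\begin{proof}
Both assumptions hold, since $\re\eta_k\ge0$ for $|s|\ge\omega_*$. The first inequality is \eqref{eq:zero}.

Let $\kappa=\Delta/(V_0-\Delta)$. A load of bandwidth $\omega_*$ behind one feeder, at drop $\Delta$, has the characteristic polynomial
\[
\kappa\tau s^2+(1+\kappa-\kappa\tau\omega_*)s+\omega_*(1-\kappa).
\]
If the second inequality fails, the middle coefficient is negative for $\tau$ near $\tau_+$, and this network is unstable.

Now assume the second inequality, which is equivalent to $\kappa(\tau_+\omega_*-1)\le1$. For $\omega>0$, take $c=\omega$ and
\[
B_0=-j(1+j\omega\tau_+)(\omega_*+j\omega).
\]
For the lines,
\[
\re\{B_0\ell_\tau\}=\omega\,\frac{1+\tau\tau_+\omega^2+\omega_*(\tau_+-\tau)}{1+\tau^2\omega^2}\ge c .
\]
For the loads, put $\theta=\arctan(\omega\tau_+)$, $\gamma=\arctan(\omega/\omega_*)$ and $\gamma_k=\arctan(\omega/\omega_k)\ge\gamma$. Then
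\[
\re\{B_0\eta_k\}=|B_0|\sin(2\gamma_k-\gamma-\theta).
\]
The angle lies in $[\gamma-\theta,\pi)$, and $\gamma-\theta>-\pi/2$. Since $|B_0|\sin(\gamma-\theta)=\omega(1-\tau_+\omega_*)$, we obtain
\[
x\re\{B_0h_k\}\ge-\kappa\,\omega\,(\tau_+\omega_*-1)_+\ge-c .
\]
Lemma~\ref{lem:const} gives a certificate, and Lemma~\ref{lem:norm} and Theorem~\ref{thm:main} finish the proof.
\end{proof}

For comparison, if $\tau\omega_k>2$, then $\eta_k/\ell_\tau$ is a negative real number at $\omega^2=\omega_k^2-2\omega_k/\tau$. Condition \eqref{eq:old} therefore fails whenever $\tau_+\omega_*>2$, however narrow the band. In a $5\%$ band, the exact limit is $\tau_+\omega_*\le20$.

\subsection{A Common Phase Is Not Necessary}
Choose units with $\Delta=1$. For $K>0$, consider the single load type
\begin{equation}\label{eq:ex}
h(s,x)=\frac{K}{1+s}\Big[\big(\tfrac13-x\big)_+s+\big(x-\tfrac23\big)_+G(s)\Big],
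\end{equation}
where $G(s)=(s+3)/(s+1)^2$.

\begin{corollary}
There is $\varepsilon>0$ such that, with $\mathcal T=(1-\varepsilon,1+\varepsilon)$, every admissible network of loads \eqref{eq:ex} is stable for every $K>0$. For $K>399$, no certificate at $s=2j$ has a phase independent of $x$, whatever the choice of $A$.
\end{corollary}
\begin{proof}
At $s=j\omega$, $\omega>0$, take
\[
A=\frac{1-x}2,\quad B=(1+s)(1+j\beta),\quad \beta=\frac{3x-1}4 .
\]
Let $\zeta=(1+s)\ell_\tau$, so that $|\zeta-1|\le|1-\tau|/\tau$ for $\re s\ge0$. By Lemma~\ref{lem:ric} in Appendix~\ref{app:ric}, conditions \eqref{eq:C2} and \eqref{eq:C3} follow from
\[
|1-x-\tfrac34j\zeta|^2<2\re\{\zeta(1+j\beta)\},\qquad x\in[0,1].
\]
At $\zeta=1$, the left side is at most $25/16$ and the right side is $2$. The inequality therefore holds on $\mathcal T$ for some $\varepsilon\le1/3$ independent of $\omega$ and $K$.

Since $A\ge0$, condition \eqref{eq:C1} follows from $\re\{Bh\}\ge0$. For $x\le1/3$, we have $\re\{(1+j\beta)j\omega\}=-\beta\omega\ge0$. For $x\ge2/3$, we have $\beta\ge1/4$ and
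\[
\re\{(1+j\beta)G(j\omega)\}=\frac{3-\omega^2+\beta\omega(5+\omega^2)}{(1+\omega^2)^2}>0,
\]
because $5+\omega^2\ge2\sqrt5\,\omega$. In between, $h=0$.

Assumption~\ref{as:reg} is clear, Assumption~\ref{as:hf} holds with $B_0=1+s$ and $c=1/2$, and $h(0,x)\ge0$. Lemma~\ref{lem:norm} and Theorem~\ref{thm:main} give stability.

Now suppose that a certificate at $s=2j$ has constant phase. By Lemma~\ref{lem:norm}, we may take $B$ constant. Set $\tau=1$ and add $x$ times \eqref{eq:C1} to \eqref{eq:C2}. This gives
\[
\re\{B\ell_1\,Z(x)\}\ge0,\qquad Z(x)=1+x(1+s)h(s,x).
\]
Here $Z(1)=1-K/75-6jK/25$ and $Z(1/6)=1+jK/18$, so
\[
Z(1)+\tfrac{108}{25}Z(1/6)=(399-K)/75 .
\]
Lemma~\ref{lem:strict} gives $\re\{B\ell_1\}>0$, and hence $K\le399$.
\end{proof}

\subsection{A One-Bus Test Is Not Sufficient}
Replace both thresholds in \eqref{eq:ex} by $1/2$, and let $1\in\mathcal T$. One bus behind one feeder then has the characteristic polynomial
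\[
1+s+\kappa s(1+\tau s)\quad\text{or}\quad(1+s)^3+\kappa(s+3)(1+\tau s),
\]
with $\kappa\ge0$. Both are stable by the Routh--Hurwitz test, for every $K$, $x$ and $\tau$.

Next, take a chain of two buses with $\tau=1$, and let $d=40/K<1/2$. The first bus has drop $1/2-d$ and current $3/20$. The second has drop $1/2+d$ and current $17/20$. Equations \eqref{eq:pf} hold with feeder conductance $g_0=1/(1/2-d)$ and tie conductance $g=17/(40d)$, and
\[
(1+s)\Y=\begin{bmatrix}g_0+6s+g&-g\\-g&34G+g\end{bmatrix}.
\]
As $K\to\infty$, the determinant of this matrix divided by $2g$ converges, locally uniformly in $\re s>0$, to
\[
1+3s+17G=\frac{3s^3+7s^2+22s+52}{(s+1)^2}.
\]
Since $7\cdot22<3\cdot52$, the limit has zeros with $\re s>0$. By Hurwitz's theorem, the chain is unstable for large $K$.

\section{Discussion}\label{sec:disc}
The certificate has the following practical features.
\begin{itemize}
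\item Conditions \eqref{eq:C2} and \eqref{eq:C3} involve only the cables and the band. Once $A$ and $\phi$ are fixed, each load is checked separately against \eqref{eq:C1} and \eqref{eq:zero}.
\item At each frequency, \eqref{eq:C} defines a convex cone in $(A,B)$. On a finite sample of drops, load types and time constants, it is a system of second-order cone constraints, by \eqref{eq:soc}. If that system has only the zero solution, some admissible network has an undamped eigenmode.
\end{itemize}

The result also has limits.
\begin{itemize}
\item Feasibility on a finite sample does not prove stability. The whole band must be covered, for instance with Lemma~\ref{lem:const} or~\ref{lem:ric}.
\item The network built in Theorem~\ref{thm:point} may be large and meshed, with parallel lines and widely differing component sizes. For radial networks, or for bounded sizes, we prove only sufficiency.
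\item Unequal source set points, source dynamics beyond a series RL branch, and distributed generation are not covered. The sufficient condition \eqref{eq:old} applies to general component admittances, so our model is narrower in this respect.
\item The analysis is small-signal, and it does not assert that a given network has an operating point in the band.
\end{itemize}

\section{Conclusion}\label{sec:con}
We considered DC microgrids with ideal sources at a common voltage, RL lines with time constants in an open interval, and scalable loads that satisfy Assumptions~\ref{as:reg} and~\ref{as:hf}. All such networks within a voltage band are stable exactly when the loads pass a static test and, at each positive frequency, the components admit a voltage dependent phase and a power flow multiplier. No valid certificate for this family can therefore accept more sets of loads. An exact condition for radial networks alone is left open.

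\appendices

\section{}\label{app:hf}
Suppose that $h_k(s,x)=C_k(x)s+O(1/|s|)$ for $\re s\ge0$, uniformly in $k$ and $x$, with $\inf C_k(x)>0$. We verify Assumption~\ref{as:hf}. By conjugate symmetry, let $\operatorname{Im}s\ge0$. Then $\arg h_k$ is within $O(|s|^{-2})$ of $[0,\pi/2]$. For $\tau\in[\tau_-,\tau_+]$, we have $\cos\arg\ell_\tau\ge1/(1+\tau_+|s|)$, so
\[
-\frac\pi2+\frac1{1+\tau_+|s|}\le\arg\ell_\tau\le0 .
\]
For large $|s|$, all these numbers lie in a closed sector of opening less than $\pi$. Let $B_0$ rotate its bisector onto the positive real axis. Then $\re\{B_0h_k\}>0$, and \eqref{eq:const} holds with $c=\min_{\tau\in[\tau_-,\tau_+]}\re\{B_0\ell_\tau\}>0$.

\section{}\label{app:ric}
For smooth multipliers, the line conditions follow from a Riccati inequality in the drop.

\begin{lemma}\label{lem:ric}
Let $A$ and $B$ be continuously differentiable on $[0,\Delta]$. Suppose that, for all $\tau\in\mathcal T$,
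\[
\re\{B\ell_\tau\}>0,\qquad |2A-\ell_\tau B'|^2\le-4A'\re\{B\ell_\tau\}.
\]
Then \eqref{eq:C2} and \eqref{eq:C3} hold.
\end{lemma}
\begin{proof}
If $x=y$, then $q_\tau=\re\{B(x)\ell_\tau\}|a-b|^2\ge0$. By symmetry, it remains to treat $x>y\ge0$. Let $u$ be the affine function with $u(x)=a$ and $u(y)=b$, and let $p$ be its slope. With $\Psi=\re\{\ell_\tau B\bar up\}-A|u|^2$, we have $q_\tau=(x-y)(\Psi(x)-\Psi(y))$. Moreover,
\[
\Psi'=\re\{B\ell_\tau\}|p|^2+\re\{(\ell_\tau B'-2A)\bar up\}-A'|u|^2,
\]
which is nonnegative by hypothesis. This proves \eqref{eq:C3}. The case $y=0$, $(a,b)=(1,0)$ is \eqref{eq:C2}.
\end{proof}

\end{document}
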